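\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pron}{Proposition}[section]
\newtheorem{Corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\oF{\overline F}
\def\oG{\overline G}
\def\oH{\overline H}
\def\oV{\overline V}
\def\onu{\overline\nu}
\def\cP{\mathcal P}

\begin{document}

\title{\large\bf Converse theorems and a sharp criterion for Breiman's formula, with applications to risk theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Breiman's formula, and the ruin estimates derived from it, assume a regularly varying net loss $X$. We study how far this assumption is necessary. Let $(X,Y)$ be conditionally dependent, with $\P(Y>1)>0$, $\log Y$ non-arithmetic and $\P(Y>x)=o(\P(X>x))$. Suppose that $\P(XY>x)/\P(X>x)$ has a finite limit. Then, without any moment condition, the limit is Breiman's constant, and the tail of $X$ is regularly varying in logarithmic mean, with some index $-\alpha$. It is regularly varying if $Y$ has a moment of order above $\alpha$, and in two further cases that need no such moment. In general it is not: there are counterexamples with $\E Y^\alpha W(Y)<\infty$ for any prescribed nondecreasing $W(x)=x^{o(1)}$. If the conditional left tails of $X$ tend to zero uniformly, corresponding results hold for the ruin probability at any single horizon, finite or infinite. Finally, for $\alpha>0$, an integral test identifies exactly the regularly varying losses for which Breiman's formula holds for every discount factor with a negligible tail and a finite $\alpha$-th moment.
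\end{abstract}

\section{Introduction}

Many estimates of ruin probabilities under random discounting rest on Breiman's formula for the tail of a product. A long series of papers has weakened the conditions that suffice for this formula. Here we ask which conditions are necessary.

Throughout, $X$ is a real random variable with distribution $F$, where $\oF=1-F$ is positive everywhere, and $Y>0$ has distribution $G$. The distribution of $XY$ is $H$. Unspecified limits are taken at infinity, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

Let $V$ be a distribution with $\oV>0$. Its moment index is
$$\alpha_V=\sup\Big\{\beta\ge0:\int_{(0,\infty)}x^\beta V(dx)<\infty\Big\}=\liminf\frac{-\log\oV(x)}{\log x}.$$
We use the following classes.
\begin{itemize}
\item $V\in\mathscr R_{-\alpha}$ (regular variation) if $\oV(\lambda x)/\oV(x)\to\lambda^{-\alpha}$ for all $\lambda>0$.
\item $V\in\mathscr C$ (consistent variation) if $\lim_{\lambda\downarrow1}\liminf\oV(\lambda x)/\oV(x)=1$.
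\item $V\in\mathscr D$ (dominated variation) if $\oV(x/2)=O(\oV(x))$.
\item $V\in\mathscr A_{-\alpha}$ (regular variation in logarithmic mean) if $V\in\mathscr C$, $\log\oV(x)/\log x\to-\alpha$, and
$$\frac1{\log x}\int_1^x\Big|\frac{\oV(\lambda u)}{\oV(u)}-\lambda^{-\alpha}\Big|\frac{du}u\to0\qquad\text{for all }\lambda>0.$$
\end{itemize}
Thus $\mathscr R_{-\alpha}\subset\mathscr A_{-\alpha}\subset\mathscr C\subset\mathscr D$. For $F\in\mathscr R_{-\alpha}$ we put $L(x)=x^\alpha\oF(x)$. Potter's bounds, Karamata's theorem and the uniform convergence theorem are used as in Bingham et al.\ \cite{BGT}.

The basic result is due to Breiman \cite{B} and Cline and Samorodnitsky \cite{CS}.

\medskip\noindent\textbf{Theorem 1.A.} Let $X$ and $Y$ be independent, $F\in\mathscr R_{-\alpha}$ with $\alpha\ge0$, and $\E Y^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$. Then $\oH(x)\sim\E Y^\alpha\,\oF(x)$.

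\medskip
We speak of the \emph{critical moment} when the moment of order $\alpha$ is finite and all higher ones are infinite. Denisov and Zwart \cite{DZ} gave four sufficient conditions that apply there. Two of them involve $L$ alone.

\medskip\noindent\textbf{Theorem 1.B.} Let $X$ and $Y$ be independent, $F\in\mathscr R_{-\alpha}$, $\E Y^\alpha<\infty$ and $\oG=o(\oF)$. Then $\oH(x)\sim\E Y^\alpha\,\oF(x)$ if either $\sup_{1\le y\le x}L(y)=O(L(x))$, or $L(e^t)$ is a multiple of a subexponential density.

\medskip
Yang and Wang \cite{YW} and Maulik and Podder \cite{MP} carried such results over to Sarmanov distributions. Cui and Wang \cite{CW} used the following structure, for which see also \cite{AB,LTW}.

\begin{defin}
The vector $(X,Y)$ is \emph{conditionally dependent} (CD) if there is a positive measurable function $s$ such that $\P(X>x\mid Y=y)\sim s(y)\oF(x)$, uniformly for $y$ in a set of $G$-measure one.
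\end{defin}

Uniformity forces $s$ to be bounded on that set, and $\E s(Y)=1$. Independent pairs are CD with $s=1$. Theorem 2.1 of \cite{CW} reads as follows.

\medskip\noindent\textbf{Theorem 1.C.} Let $(X,Y)$ be CD, $F\in\mathscr R_{-\alpha}$, $\oG=o(\oF)$ and $\E Y^\alpha s(Y)<\infty$. Then
\begin{equation}\label{breiman}
\oH(x)\sim\E\big(Y^\alpha s(Y)\big)\oF(x)
\end{equation}
in each of two cases: (i) $\E Y^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$; (ii) $\sup_{1\le y\le xg(x)}L(x/y)=O(L(x))$ for some $g\downarrow0$ with $xg(x)\uparrow\infty$ and $\oG(xg(x))=o(\oF(x))$.

\medskip
Further sufficient conditions appear in Hazra and Maulik \cite{HM} and Gao et al.\ \cite{GKPWX}. These results leave two questions.

\medskip
1. If $\oH$, or a ruin probability, is asymptotically proportional to $\oF$, must $F$ be regularly varying, and must the constant be the expected one?

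2. For which $L$ does (\ref{breiman}) hold as soon as $\oG=o(\oF)$ and the constant is finite?

\medskip
Question 1 differs from the inverse problem of \cite{JMRS,HM,MP2}, in which the product or sum is assumed to be regularly varying. It is a Mercerian question, and the closest earlier work is the theorem of Drasin and Shea \cite{DS} on Mellin convolutions, extended by Jordan \cite{J} and by Bingham and Inoue \cite{BI}; see \cite[Chapter 5]{BGT}. The versions known to us require the order of the function to lie strictly inside the strip where the transform of the kernel converges. This excludes the critical moment.

For Question 1 we assume that the investment is risky and non-arithmetic:
\begin{equation}\label{risky}
\P(Y>1)>0,\qquad \P(\log Y\in d\mathbb Z)<1\ \text{ for all }d>0 .
\end{equation}
Let $(X,Y)$ be CD with $\oG=o(\oF)$. Theorem \ref{converse} shows that a finite limit of $\oH/\oF$ is always the constant in (\ref{breiman}), and that it forces $F\in\mathscr A_{-\alpha}$. It forces $F\in\mathscr R_{-\alpha}$ unless the moment $\E Y^\alpha s(Y)$ is critical and $\E Y^\alpha s(Y)\log Y>0$. Theorem \ref{counter} shows that this exception is real, so the Drasin--Shea conclusion can fail on the boundary of the strip. Theorem \ref{test} answers Question 2 for $\alpha>0$.

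Section 3 treats the discrete-time risk model, under a uniform bound on the conditional left tails of $X$. Theorem \ref{ruinconverse} is the converse at any single horizon. It also allows arbitrary dependence, with $\oH$ in place of $\oF$. As an illustration, let $Y$ be lognormal and independent of $X$, and let $F$ be arbitrary. By Theorem \ref{ruiniff}, the infinite-time ruin probability is asymptotically proportional to $\oF$ if and only if $F\in\mathscr R_{-\alpha}$ for some $\alpha$ with $\E Y^\alpha<1$.

\section{Breiman's formula for conditionally dependent random vectors}

\subsection{Concepts and auxiliary results}

We first remove the dependence by a change of measure, as \cite[Lemma 3.1]{YW} does for Sarmanov distributions.

\begin{lemma}\label{tilt}
If $(X,Y)$ is CD, $F\in\mathscr D$ and $\oG=o(\oF)$, then $\oH(x)\sim\E\big(s(Y)\oF(x/Y)\big)$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, split according to whether $Y\le x/r$. For large $r$, the two sides differ by at most
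$$\varepsilon\,\E\big(s(Y)\oF(x/Y)\big)+(1+\sup s)\,\oG(x/r).$$
Since $F\in\mathscr D$, we have $\oG(x/r)=o(\oF(x))$ and $\oF(x)=O\big(\E s(Y)\oF(x/Y)\big)$.
\end{proof}

In the rest of this subsection, $f(t)=\oV(e^t)>0$ for a distribution $V$, and $\alpha=\alpha_V$. Thus $f(t)=\mu(t,\infty)$ for a measure $\mu$ on $\R$ of mass at most one. Further, $\nu$ is a finite measure on $\R$, and
$$\onu(t)=\nu(t,\infty),\qquad f*\nu(t)=\int f(t-y)\nu(dy),\qquad\varphi(\beta)=\int e^{\beta y}\nu(dy)\quad(\beta\ge0).$$
Note that $f*\nu$ is the tail of $\mu*\nu$. We assume that
\begin{equation}\label{standing}
\onu(0)>0,\qquad\nu\text{ is not concentrated on any }d\mathbb Z,\qquad\onu=o(f).
\end{equation}

The next lemma will identify the constant. Its use of a submultiplicative test function follows Foss and Korshunov \cite{FK}.

\begin{lemma}\label{lower}
If $\alpha<\infty$, then $\liminf f*\nu(t)/f(t)\le\varphi(\alpha)$.
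\end{lemma}

\begin{proof}
Suppose that $\varphi(\alpha)<c_1<c_2$ and that $f*\nu\ge c_2f$ on $[t_0,\infty)$, where $t_0\ge0$. For $\varepsilon\in(0,1)$ and $\tau\ge0$ put
$$\gamma=(\alpha-\varepsilon/2)^+,\qquad w(t)=\exp\{\gamma t+\varepsilon\min(t^+,\tau)\},\qquad N=N(\tau)=\int w\,d\mu .$$
The function $N$ is finite and continuous, and $N(\tau)\to\infty$ because $\gamma+\varepsilon>\alpha$. The weight $w$ is continuous and nondecreasing, and $w(t+y)\le w(t)w(y)$. For any finite measure $\sigma$,
$$\int(w-w(r))^+d\sigma=\int_r^\infty\sigma(t,\infty)\,dw(t).$$
Put $B=e^{(\alpha+1)t_0}$ and $\eta(r)=\sup_{t\ge r}\onu(t)/f(t)$. The last identity gives, for $r\ge0$,
\begin{gather*}
c_2(N-B)\le\int(w-w(t_0))^+d(\mu*\nu)\le N\int w\,d\nu,\\
\int w\,d\nu=\int\min(w,w(r))\,d\nu+\int(w-w(r))^+d\nu\le e^{\varepsilon r}\varphi(\gamma)+\eta(r)N.
\end{gather*}
Choose $N_0$ with $c_2(1-B/N_0)>c_1$. Then choose $r$ large, and finally $\varepsilon$ small, so that $e^{\varepsilon r}\varphi(\gamma)+\eta(r)N_0<c_1$. For $\tau=0$ we have $\int w\,d\nu=\varphi(\gamma)<c_1$, so the first inequality gives $N(0)<N_0$. The two inequalities together exclude $N(\tau)=N_0$ for every $\tau$. This is impossible for a continuous function tending to infinity.
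\end{proof}

Suppose now that $\log f$ is Lipschitz, and put $f_t(u)=f(t+u)/f(t)$. These functions lie in a compact convex subset of $C(\R)$, with locally uniform convergence. A limit point of $f_t$ as $t\to\infty$ is called a \emph{profile}. Write $e_\beta(u)=e^{-\beta u}$. Then $V\in\mathscr R_{-\alpha}$ means that $e_\alpha$ is the only profile.

At the critical moment, $f*\nu\sim cf$ does not imply that a profile $v$ satisfies $v*\nu=cv$, because large values of $y$ may contribute. The key observation is that their contribution is itself a mixture of profiles. This allows us to use the extreme point argument of Choquet and Deny \cite{CD}. Put
$$I=\{\beta\ge0:\varphi(\beta)\le c\}.$$
By Fatou's lemma, convexity and $\onu(0)>0$, this set is a compact interval or is empty.

\begin{lemma}\label{cone}
Suppose that $\log f$ is Lipschitz and $f*\nu\sim cf$ with $0<c<\infty$. Then every profile has the form $\int e_\beta\,\rho(d\beta)$, where $\rho$ is a probability measure on $I$.
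\end{lemma}

\begin{proof}
Let $\mathcal V$ be the closed convex hull of the profiles, and $\mathcal V_r$ that of $\{f_t:t\ge r\}$. These sets are compact, and their elements equal $1$ at the origin. As $r\to\infty$, the maximum of a continuous linear functional over $\mathcal V_r$ decreases to its maximum over the profiles. Hence $\bigcap_r\mathcal V_r=\mathcal V$ by the Hahn--Banach theorem.

The cone $\mathcal C=[0,\infty)\mathcal V$ is closed and convex. It is translation invariant, because a translate of a profile is a multiple of a profile. Let $\nu_E$ be the restriction of $\nu$ to a bounded Borel set $E$. Then $v*\nu_E\in\mathcal C$ for $v\in\mathcal C$. We claim that also
\begin{equation}\label{invariance}
cv-v*\nu_E\in\mathcal C\qquad\text{for all }v\in\mathcal C.
\end{equation}
By linearity and continuity, it suffices to consider $v=\lim f_{t_n}$. Fix $r$ and $u$. We have $f*\nu(t_n+u)/f(t_n)\to cv(u)$. In this convolution, the contribution of $E$ tends to $v*\nu_E(u)$. That of $y>t_n-r$ is at most $\onu(t_n-r)/f(t_n)\to0$. Therefore
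$$cv(u)-v*\nu_E(u)=\lim_n\int_{y\notin E,\ y\le t_n-r}f_{t_n-y}(u)\,\frac{f(t_n-y)}{f(t_n)}\,\nu(dy).$$
As functions of $u$, these integrals belong to $[0,\infty)\mathcal V_r$. By compactness of $\mathcal V_r$, so does their limit. Since $r$ is arbitrary, (\ref{invariance}) follows.

Let $v$ be an extreme point of $\mathcal V$. Both terms in $cv=v*\nu_E+(cv-v*\nu_E)$ lie in $\mathcal C$, so $v*\nu_E$ is a multiple of $v$. Divide by $\nu(E)$, and let $E$ be an open interval shrinking to a point $y$ of the support of $\nu$. We obtain $v(\cdot-y)=v(-y)v$. The points $y$ with this property form a closed subgroup, which is $\R$ by (\ref{standing}). Thus $v=e_\beta$ for some $\beta\ge0$. Evaluating (\ref{invariance}) at $0$ and letting $E\uparrow\R$ gives $\beta\in I$. The Krein--Milman theorem completes the proof.
\end{proof}

The shifts $\pm\delta$ in the next proposition are needed for ruin probabilities.

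\begin{pron}\label{mercer}
Assume (\ref{standing}). Suppose that, for some $c\in(0,\infty)$ and every $\delta>0$,
\begin{equation}\label{shifted}
\limsup\frac{f*\nu(t+\delta)}{f(t)}\le c\le\liminf\frac{f*\nu(t-\delta)}{f(t)} .
\end{equation}
Then $\alpha<\infty$, $c=\varphi(\alpha)$ and $V\in\mathscr A_{-\alpha}$. Moreover, $V\in\mathscr R_{-\alpha}$ under any one of the following conditions:

(a) $\varphi(\theta)<\infty$ for some $\theta>\alpha$;

(b) $\varphi(\beta)>c$ for all $\beta\in[0,\alpha)$;

(c) $\onu(\log x)\asymp\overline{V_0}(x)$ for a regularly varying distribution $V_0$.
\end{pron}

\begin{proof}
\emph{Step 1: smoothing and the constant.} Choose $\delta>0$ with $\onu(2\delta)>0$. Then $\onu(2\delta)f(t-\delta)\le f*\nu(t+\delta)=O(f(t))$. Hence $f(t-1)\le Bf(t)$ on $\R$ for some $B$, and $\alpha<\infty$.

For $h\in(0,1]$ let $f^h(t)=h^{-1}\int_0^hf(t+u)\,du$. Then $f^h(t)\le f(t)\le f^h(t-h)$, and $\log f^h$ is Lipschitz with constant $B/h$. The function $f^h$ has the same index $\alpha$, and it satisfies (\ref{standing}) and (\ref{shifted}). Letting $\delta\downarrow0$ gives $f^h*\nu\sim cf^h$. By Lemma \ref{cone}, $I=[\beta_1,\beta_2]$ is nonempty and
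\begin{equation}\label{desmooth}
1\le f(t)/f^h(t)\le e^{\beta_2h}+o(1).
\end{equation}
Using Lemma \ref{cone} again and letting $h\downarrow0$, we get
\begin{equation}\label{erv}
e^{-\beta_2u}\le\liminf\frac{f(t+u)}{f(t)}\le\limsup\frac{f(t+u)}{f(t)}\le e^{-\beta_1u},\qquad u\ge0.
\end{equation}
So $V\in\mathscr C$ and $\alpha\in I$, that is, $\varphi(\alpha)\le c$. Lemma \ref{lower}, applied to $f^h$, gives $c\le\varphi(\alpha)$. By strict convexity, $\varphi<c$ on $(\beta_1,\beta_2)$, so $\alpha\in\{\beta_1,\beta_2\}$.

If $\beta_1=\beta_2$, then $V\in\mathscr R_{-\alpha}$ by (\ref{erv}). Assume from now on that $\beta_1<\beta_2$. By (\ref{desmooth}), when proving regular variation we may replace $f$ by $f^h$. We do so in Steps 2 and 4.

\emph{Step 2: if $\alpha=\beta_1$, then $V\in\mathscr R_{-\alpha}$.} This covers (b). Fix $\theta\in(\alpha,\beta_2)$ and let
$$D=\{t:f(t-y)\le2e^{\theta y}f(t)\text{ for all }y\ge0\}.$$
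This set contains the points where $e^{\theta t}f(t)$ equals its running maximum, so it is unbounded above. (Such points play the role of the P\'olya peaks in \cite{DS}.)

Let $v=\int e_\beta\,\rho(d\beta)$ be a profile obtained along $D$. Dominated convergence gives $c=v*\nu(0)=\int\varphi\,d\rho$, so $\rho$ is carried by $\{\alpha,\beta_2\}$. The bound $v(-y)\le2e^{\theta y}$ excludes $\beta_2$. Hence $f_t\to e_\alpha$ as $t\to\infty$ in $D$.

For large $t\in D$, it follows that $f(t)\le e^\theta f(t+1)$, and that $f(t+1-y)\le2e^{\theta y}f(t+1)$ for $0\le y\le1$. Thus $t+1\in D$. So $D$ contains a set $t_0+\mathbb N$, and locally uniform convergence gives $f_t\to e_\alpha$ along the whole line.

\emph{Step 3: if $\alpha=\beta_2$, then $V\in\mathscr A_{-\alpha}$.} By (\ref{erv}) and the definition of $\alpha$, we have $t^{-1}\log f(t)\to-\alpha$. For $u>0$ put
$$\Delta(t)=\log f(t+u)-\log f(t)+\alpha u.$$
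This function is bounded, $\liminf\Delta\ge0$, and $t^{-1}\int_0^t\Delta\to0$ by telescoping. Hence $t^{-1}\int_0^t|\Delta|\to0$. The case $u<0$ follows by a shift.

\emph{Step 4: conditions (a) and (c), with $\alpha=\beta_2$.} Fix $\beta\in(\beta_1,\alpha)$, so that $\varphi(\beta)<c$. We first show that $e_\beta$ is not a profile. Suppose that $f_{t_n}\to e_\beta$.

Under (a), (\ref{erv}) gives $f(t-y)\le Ce^{\theta y}f(t)$ for all $t$ and all $y\ge0$. Dominated convergence yields $c=\varphi(\beta)$, a contradiction.

Under (c), $V_0\in\mathscr R_{-\kappa}$ with $\kappa\ge\alpha$, because $\onu=o(f)$. Fix $\theta\in(\beta,\alpha)$. Potter's bounds give $\onu(t+u)\le Ce^{-\theta u}\onu(t)$ for $t,u\ge0$. For $r,u\ge0$, splitting the $\mu$-integral at $z=t-r$ gives
$$\int_{y>r}f(t+u-y)\nu(dy)=\int\onu\big(\max(r,t+u-z)\big)\mu(dz)\le Ce^{-\theta u}f*\nu(t)+\onu(r)f(t-r).$$
Divide by $f(t)$ and take $t=t_n\to\infty$. Using bounded convergence for the complementary integral over $y\le r$, we get
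$$(c-\varphi(\beta))e^{-\beta u}\le Cce^{-\theta u}+\onu(r)e^{\beta r}.$$
Letting $r\to\infty$ and then $u\to\infty$ gives a contradiction.

Next we claim that, for all large $t$,
$$f(t+1)\ge e^{-\beta}f(t)\quad\Longrightarrow\quad f(t+2)\ge e^{-\beta}f(t+1).$$
Otherwise some profile satisfies $v(1)\ge e^{-\beta}\ge v(2)/v(1)$. By Lemma \ref{cone} and the Cauchy--Schwarz inequality, $v(1)^2\le v(2)$, with equality only if $\rho$ is degenerate. So $v=e_\beta$, which has been excluded.

If $f(t+1)\ge e^{-\beta}f(t)$ held at one large $t$, the claim would give $f(t+k)\ge e^{-\beta k}f(t)$ for all $k\in\mathbb N$, contrary to $\beta<\alpha$. Hence every profile has $v(1)\le e^{-\beta}$. Letting $\beta\uparrow\alpha$ gives $\rho=\delta_\alpha$.
\end{proof}

\subsection{The converse of Breiman's theorem}

\begin{thm}\label{converse}
Let $(X,Y)$ be CD, and assume (\ref{risky}) and $\oG=o(\oF)$. Suppose that $\oH(x)/\oF(x)\to c<\infty$. Then $\alpha=\alpha_F$ is finite,
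$$c=\E\big(Y^\alpha s(Y)\big)\qquad\text{and}\qquad F\in\mathscr A_{-\alpha}.$$
Moreover, $F\in\mathscr R_{-\alpha}$ under any one of the following conditions:

(a) $\E Y^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$;

(b) $\alpha=0$, or $\E Y^\alpha s(Y)\log Y\le0$;

(c) $G$ is regularly varying and $\inf s>0$.
\end{thm}

\begin{proof}
Choose $\lambda>1$ with $\oG(\lambda)>0$. Then
\begin{equation}\label{getD}
\oH(x)\ge\P(X>x/\lambda,\ Y>\lambda)\sim\oF(x/\lambda)\,\E\big(s(Y)\mathbf 1_{\{Y>\lambda\}}\big).
\end{equation}
Hence $c>0$ and $F\in\mathscr D$. Put
\begin{equation}\label{kernel}
f(t)=\oF(e^t),\qquad\nu(\cdot)=\E\big(s(Y)\mathbf 1_{\{\log Y\in\,\cdot\}}\big).
\end{equation}
Then (\ref{standing}) holds, and $f*\nu\sim cf$ by Lemma \ref{tilt}. So Proposition \ref{mercer} applies. For (b) with $\alpha>0$, note that $\varphi'(\alpha-)=\E Y^\alpha s(Y)\log Y$ and that $\varphi$ is strictly convex on $[0,\alpha]$.
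\end{proof}

\begin{Corol}
Let $(X,Y)$ be CD, and assume (\ref{risky}) and $\oG=o(\oF)$. Suppose that $\{\beta>0:\E Y^\beta s(Y)<\infty\}$ is nonempty and open. Then $\oH/\oF$ has a finite limit if and only if $F\in\mathscr R_{-\alpha}$ for some $\alpha\ge0$ with $\E Y^\alpha s(Y)<\infty$.
\end{Corol}

\begin{proof}
Necessity is Theorem \ref{converse}(a). For sufficiency, combine Lemma \ref{tilt} with Theorem 1.A for the distribution $s(y)G(dy)$.
\end{proof}

\begin{rem}
(i) Case (a) is the one within the scope of Drasin--Shea theory. The other conclusions of Theorem \ref{converse} hold at the critical moment.

(ii) Neither part of (\ref{risky}) can be dropped, even for independent pairs. If $Y\le1$ has an atom at $1$ and $X$ is exponential, then $\oH\sim\P(Y=1)\oF$. If $\log Y$ is bounded with values in $d\mathbb Z$, then (\ref{breiman}) holds for any tail of the form $x^{-\alpha}p(\log x)$ with $p$ of period $d$.
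\end{rem}

\subsection{A counterexample at the critical moment}

In general, $\mathscr A_{-\alpha}$ cannot be replaced by $\mathscr R_{-\alpha}$ in Theorem \ref{converse}. Nor can the factor $Y^\varepsilon$ in (a) be replaced by one that grows more slowly than every power.

\begin{thm}\label{counter}
Let $0<\beta<\alpha$, and let $Y_0>0$ have bounded logarithm and satisfy $\E Y_0^\beta\le\E Y_0^\alpha$. Let $\eta\in(0,1)$, and let $W\ge0$ be nondecreasing with $W(x)=O(x^\varepsilon)$ for every $\varepsilon>0$. Then there are $X\ge1$ and $U\ge1$, with $X,U,Y_0$ independent, $\P(U=1)>0$ and $\E U^\alpha\le1+\eta$, such that $Y=Y_0U$ satisfies
$$\E Y^\alpha W(Y)<\infty,\qquad\oG=o(\oF),\qquad\oH(x)\sim\E Y^\alpha\,\oF(x).$$
Here $F\in\mathscr C$ and $\alpha_F=\alpha$, but $\oF(\lambda x_j)/\oF(x_j)\to\lambda^{-\beta}$ for all $\lambda>0$ along a sequence $x_j\to\infty$. In particular, $F$ is not regularly varying.
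\end{thm}

The idea is to give $\log U$ atoms at rapidly increasing points $y_j$. In the coordinates $t=ky_j+u$, convolution becomes an operator in the two variables $(k,u)$. This operator has a whole curve of exponential eigenfunctions with the same eigenvalue. A logarithmic cut-off lets $f$ move along that curve with a small relative error.

\begin{proof}
Let $\nu_0$ be the distribution of $\log Y_0$, carried by $[-d,d]$ with $d\ge1$. We construct $y_j,w_j>0$ and put
$$\nu_j=w_j\nu_0(\cdot-y_j),\qquad\nu^{(j)}=\nu_0+\dots+\nu_j,\qquad\nu=\sum_{j\ge0}\nu_j.$$
The distribution of $\log U$ will be proportional to $\delta_0+\sum_jw_j\delta_{y_j}$, so that of $\log Y$ is proportional to $\nu$. The transform of $\nu$ is $\varphi$, and that of $\nu^{(j)}$ is
$$\varphi_j(\gamma)=\varphi_0(\gamma)\Big(1+\sum_{i=1}^jw_ie^{\gamma y_i}\Big).$$
Since $\varphi_0$ is convex and $\varphi_0(\beta)\le\varphi_0(\alpha)$,
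\begin{equation}\label{mono}
\varphi_j(\gamma)\le\varphi_j(\gamma')\qquad\text{whenever }\beta\le\gamma\le\gamma'\text{ and }\gamma'\ge\alpha.
\end{equation}

The tail $f(t)=\oF(e^t)$ will be $\exp(-Q+\sum_jg_j)$. Here $Q$ is continuous, vanishes on $(-\infty,0]$, and has slope $\alpha_j$ on $[T_{j-1},T_j]$, where $0=T_0<T_1<\cdots$ and $\alpha_j\downarrow\alpha$. The function $g_j$ is supported inside $(T_{j-1},T_j)$. Concavity on $[0,\infty)$ gives
\begin{equation}\label{subadd}
Q(t)-Q(t-y)\le Q(y),\qquad t,y\in\R.
\end{equation}
Put $y_0=0$ and $\alpha_0=\alpha+1$.

\emph{Stage $j$ of the construction.} Choose $\alpha_j\in(\alpha,\min(\alpha_{j-1},\alpha+1/j))$ with $\varphi_{j-1}(\alpha_j)\le\varphi_{j-1}(\alpha)+1/j$. Let $\Gamma_j=\sup|g_1+\dots+g_{j-1}|$, and set
$$\eta_j=\eta2^{-j}e^{-\Gamma_j},\qquad p_j=\eta_je^{\alpha_jT_{j-1}-Q(T_{j-1})}\le\eta_j,\qquad c_j=\varphi_{j-1}(\alpha_j)+p_j\varphi_0(\alpha_j).$$
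By (\ref{mono}), the equation
\begin{equation}\label{curve}
\varphi_{j-1}(\gamma)+p_je^{-a(\gamma)}\varphi_0(\gamma)=c_j,\qquad\beta\le\gamma\le\alpha_j,
\end{equation}
defines a smooth function $a$. The path $\Lambda(\gamma)=(a(\gamma),\alpha_j-\gamma)$ ends at $\Lambda(\alpha_j)=0$. With $R=y_{j-1}+d+1$ and $\delta>0$, define
$$\gamma(z)=\min\{\alpha_j,\ \beta+\delta\log^+(|z|/R)\},\qquad h(z)=\Lambda(\gamma(z))\cdot z,\qquad z\in\R^2.$$
Let $|\zeta|\le R$ and $b=\max\{R,\min(|z|,|z+\zeta|)\}$. Then $|\gamma(z+\zeta)-\gamma(z)|\le\delta|\zeta|/b$ and $|z+\zeta|\le2b$. For small enough $\delta$, it follows that
\begin{equation}\label{spiral}
\big|h(z+\zeta)-h(z)-\Lambda(\gamma(z))\cdot\zeta\big|\le2\delta\sup|\Lambda'|\,|\zeta|\le\frac{\beta|\zeta|}{jR},\qquad|\zeta|\le R.
\end{equation}
Fix such a $\delta$, and an integer $N$ such that $h(z)=0$ for $|z|\ge N$.

None of these choices depends on $y_j$. Now take
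$$y_j\ge\max\{T_{j-1}+d,\ 2(N+R),\ j\sup|h|\}$$
so large that $e^{\alpha y}W(e^y)\le e^{\alpha_jy}$ for $y\ge y_j-d$. Put
$$T_j=(2N+7)y_j,\qquad w_j=p_je^{-\alpha_jy_j}=\eta_je^{-Q(y_j)},\qquad g_j(t)=\sum_{k\in\mathbb Z}h\big(k,\ t-(k+N+3)y_j\big).$$
The terms of $g_j$ have disjoint supports, all contained in $[3y_j,(2N+3)y_j]$. This completes stage $j$. Below, $N$, $R$ and $h$ refer to this stage.

\emph{First properties.} By (\ref{spiral}), $-\beta\le g_j'\le\alpha_j$ almost everywhere. So $\log f$ is nonincreasing and Lipschitz, and $F\in\mathscr C$. Since $|g_j(t)|\le t/j$ for $t\ge0$, we have $t^{-1}\log f(t)\to-\alpha$. At $t_j=(N+3)y_j$ we have $f(t_j+u)=e^{-\beta u}f(t_j)$ for $|u|\le R$, and $R\to\infty$ with $j$. Next,
\begin{equation}\label{eQ}
\int e^Qd\nu_j\le e^{\alpha_0d}\eta_j\quad(j\ge1),\qquad\sum_jw_je^{\alpha y_j}\le\eta.
\end{equation}
Since $e^{\alpha y}W(e^y)\le e^{Q(y)}$ on the support of $\nu_j$ for $j\ge1$, both moment bounds follow. Also $c_j\to\varphi(\alpha)$.

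It remains to prove that $\onu=o(f)$ and $f*\nu\sim\varphi(\alpha)f$. Let $t\in[T_{j-1},T_j]$ with $j\to\infty$. We have
\begin{equation}\label{later}
\sum_{i>j}w_i\le2^{-j}e^{-Q(T_j)}=2^{-j}f(T_j)\le2^{-j}f(t).
\end{equation}
For $t\ge2y_j$, this bounds $\onu(t)$. For $t<2y_j$ we have $f(t)=e^{-Q(t)}$, so $\onu(t)\le f(t)\int_{y>t}e^Qd\nu$. Thus $\onu=o(f)$. By (\ref{later}), it now suffices to show that $f*\nu^{(j)}(t)/f(t)\to\varphi(\alpha)$.

\emph{Case 1: $2y_j\le t\le(2N+5)y_j$.} For $y$ in the support of $\nu^{(j)}$, the point $t-y$ lies in $[T_{j-1},T_j]$. Write $t=(k+N+3)y_j+u$ with $|u|\le y_j/2$. Because $y_j\ge2(N+R)$, for $|y|\le R$ we have
$$g_j(t-y)=h(k,u-y),\qquad g_j(t-y_j-y)=h(k-1,u-y).$$
Hence
$$\frac{f*\nu^{(j)}(t)}{f(t)}=\int e^{\alpha_jy+h(k,u-y)-h(k,u)}\nu^{(j-1)}(dy)+p_j\int e^{\alpha_jy+h(k-1,u-y)-h(k,u)}\nu_0(dy).$$
Let $\gamma=\gamma(k,u)$. By (\ref{spiral}), the two exponents are within $\beta/j$ of $\gamma y$ and $\gamma y-a(\gamma)$ respectively. By (\ref{curve}), the ratio lies between $c_je^{-\beta/j}$ and $c_je^{\beta/j}$.

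\emph{Case 2: all other $t\in[T_{j-1},T_j]$.} Now every $g_i$ vanishes on $[t-R,t+R]$. By (\ref{subadd}), (\ref{eQ}) and dominated convergence,
$$\frac{f*\nu^{(j-1)}(t)}{f(t)}=\int e^{Q(t)-Q(t-y)}\nu^{(j-1)}(dy)\to\varphi(\alpha).$$
For $y$ in the support of $\nu_j$, we have $g_i(t-y)=0$ for all $i\ge j$. Therefore $f*\nu_j(t)/f(t)\le e^{\Gamma_j}\int e^Qd\nu_j=O(2^{-j})$.
\end{proof}

\begin{exam}\label{example}
A suitable $\beta$ exists whenever $\E Y_0^\alpha\log Y_0>0$, the opposite sign to that in Theorem \ref{converse}(b). For instance, let $\alpha=2$ and $\beta=1$, and let $Y_0$ equal $3$ with probability $0.1$ and $0.1$ otherwise. Then $\E Y_0=0.39$ and $\E Y_0^2=0.909$. With $\eta=0.05$, the resulting $Y$ satisfies (\ref{risky}) and $\E Y^2<1$.
\end{exam}

When all of (a)--(c) in Theorem \ref{converse} fail, we do not characterize the individual $G$ that admit such a counterexample.

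\subsection{A necessary and sufficient condition on $L$}

\begin{thm}\label{test}
Let $F\in\mathscr R_{-\alpha}$ with $\alpha>0$. Formula (\ref{breiman}) holds for every CD vector with first marginal $F$, $\oG=o(\oF)$ and $\E Y^\alpha s(Y)<\infty$ if and only if, for some $K>0$,
\begin{equation}\label{T}
\sup_{x\ge1}\int_1^x\Big(\frac{L(x/y)}{L(x)}-K\Big)^+L(y)\,\frac{dy}y<\infty.
\end{equation}
If (\ref{T}) fails for every $K$, then there is $Y$ independent of $X$ with $\oG=o(\oF)$, $\E Y^\alpha<1$ and $\limsup\oH(x)/\oF(x)=\infty$.
\end{thm}

\begin{proof}
Let $f(t)=\oF(e^t)$ and $\ell(t)=L(e^t)$, and denote the integral in (\ref{T}) at $x=e^t$ by $J_K(t)$.

\emph{Sufficiency.} Take $\nu$ as in (\ref{kernel}). By Lemma \ref{tilt}, we must show that $f*\nu\sim\varphi(\alpha)f$. Fix $r>1$. In $f*\nu(t)/f(t)$, the contribution of $y\le r$ tends to $\int_{y\le r}e^{\alpha y}\nu(dy)$, and that of $y>t$ tends to zero.

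The function $q(z)=e^{\alpha z}\onu(z)$ is integrable and is $o(\ell(z))$. There is $B$ such that $f(t-y)\le Bf(t-z)$ for $z\in[y-1,y)$. Integrating this over $z$ and $y$ gives
\begin{align*}
\int_{(r,t]}\frac{f(t-y)}{f(t)}\nu(dy)&\le B\int_{r-1}^t\frac{\ell(t-z)}{\ell(t)}q(z)\,dz\\
&\le BK\int_{r-1}^\infty q(z)\,dz+BJ_K(t)\sup_{z\ge r-1}\frac{q(z)}{\ell(z)}.
\end{align*}
The right side tends to zero as $r\to\infty$, uniformly in $t$.

\emph{Necessity.} Suppose that every $J_K$ is unbounded. Each $J_K$ is locally bounded. By the uniform convergence theorem, we can choose $0=t_0<t_1<\cdots$, tending to infinity, such that
$$J_{2^j}(t_j)\ge j^2,\qquad\ell(t_j-z)\le2\ell(t_j)\quad\text{for }0\le z\le t_{j-1}.$$
Then $E_j=\{z\in[0,t_j]:\ell(t_j-z)>2^j\ell(t_j)\}$ is contained in $(t_{j-1},t_j]$. Define $\varepsilon_j$ and a measure $\sigma$ by
$$\varepsilon_j\int_{E_j}\frac{\ell(t_j-z)}{\ell(t_j)}\ell(z)\,dz=j,\qquad\sigma(dz)=\sum_j\varepsilon_j\mathbf 1_{E_j}(z)f(z)\,dz.$$
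Since $\varepsilon_j\le1/j$, Karamata's theorem gives $\sigma(t,\infty)=o(f(t))$. Moreover,
$$\int e^{\alpha z}\sigma(dz)\le\sum_jj2^{-j}=2,\qquad f*\sigma(t_j)\ge jf(t_j).$$
Let the distribution of $\log Y$ be $\sigma/4$, with the remaining mass placed at $-\alpha^{-1}\log4$. Then $\E Y^\alpha\le3/4$, and $Y$ has the other required properties.
\end{proof}

\begin{rem}
(i) Under the first condition of Theorem 1.B, the integrand in (\ref{T}) vanishes for large $K$.

(ii) If $\E(X^+)^\alpha<\infty$, then $\ell$ is integrable, and (\ref{T}) is equivalent to $\int_0^t\ell(t-z)\ell(z)\,dz=O(\ell(t))$. This contains the second condition of Theorem 1.B.

(iii) For $L(x)\sim(\log x)^{-p}$, the test holds exactly when $p\le0$ or $p>1$. These cases follow from (i) and (ii). For $0<p\le1$ and large $t$, $J_K(t)$ is at least a positive multiple of $\int_1^{\varepsilon t}u^{-p}du$, for some $\varepsilon=\varepsilon(K)>0$.
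\end{rem}

\section{Applications to risk theory}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. In the model of Nyrhinen \cite{N} and Tang and Tsitsiashvili \cite{TT}, they are the net losses and discount factors of successive periods. For $1\le n\le\infty$ and initial capital $x>0$, put
$$S_k=\sum_{i=1}^kX_i\prod_{j=1}^iY_j,\qquad M_n=\sup_{0\le k<n+1}S_k,\qquad\psi(x,n)=\P(M_n>x),$$
with $S_0=M_0=0$. Then
\begin{equation}\label{recursion}
M_n\stackrel{\mathrm d}=Y(X+M_{n-1})^+,
\end{equation}
where $M_{n-1}$ is independent of $(X,Y)$ and $\infty-1=\infty$. Write
$$A_n(\beta)=\sum_{0\le i<n}(\E Y^\beta)^i\in[1,\infty].$$
The estimate studied in \cite{YW,MP,CW} for $F\in\mathscr R_{-\alpha}$ is
\begin{equation}\label{ruin}
\psi(x,n)\sim A_n(\alpha)\,\E\big(Y^\alpha s(Y)\big)\oF(x).
\end{equation}
For arbitrary dependence, the classical result is due to Grincevi\v cius \cite{Gri} and Grey \cite{Grey}.

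\medskip\noindent\textbf{Theorem 3.A.} Let $X\ge0$, $H\in\mathscr R_{-\alpha}$ with $\alpha>0$, $\E Y^\alpha<1$, and $\E Y^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$. Then $\psi(x,\infty)\sim\oH(x)/(1-\E Y^\alpha)$.

\medskip
In this section we use the condition
\begin{equation}\label{left}
\varepsilon_r:=\operatorname{ess\,sup}\P(X<-r\mid Y)\to0\qquad\text{as }r\to\infty.
\end{equation}
It holds if $X$ is bounded below, as it is when the premium income is bounded. It also holds if the joint distribution has a bounded density with respect to $F\times G$, which covers independence and the Sarmanov, Frank and Ali--Mikhail--Haq examples of \cite{CW}. Since $\psi(\cdot,1)=\oH$, the case $n=1$ was treated in Section 2.

\begin{thm}\label{ruinconverse}
Assume (\ref{risky}) and (\ref{left}), and consider either of two settings:

(I) $(X,Y)$ is CD, $V=F$ and $a(\beta)=\E Y^\beta s(Y)$;

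(II) the dependence between $X$ and $Y$ is arbitrary, $V=H$ with $\oH>0$, and $a(\beta)=1$.

\noindent Suppose that $\oG=o(\oV)$, and that $\psi(x,n)/\oV(x)\to c<\infty$ for one $n$ with $2\le n\le\infty$. Then $\alpha=\alpha_V$ is finite,
$$c=a(\alpha)A_n(\alpha)\qquad\text{and}\qquad V\in\mathscr A_{-\alpha}.$$
In particular $\E Y^\alpha<\infty$, and $\E Y^\alpha<1$ if $n=\infty$. Moreover, $V\in\mathscr R_{-\alpha}$ under any one of the following conditions:

(a) $\E Y^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$;

(b) $a(\beta)A_n(\beta)>c$ for all $\beta\in[0,\alpha)$;

(c) $G$ is regularly varying and, in setting (I), $\inf s>0$.
\end{thm}

Setting (II) with $X\ge0$ and $n=\infty$ is a converse of Theorem 3.A in which no tail is assumed to be regularly varying.

For the proof, put $\cP u(x)=\E u(x/Y)$. For bounded nonincreasing functions $u,v$ on $(0,\infty)$, write $u\approx v$ if, for every $\lambda>1$,
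$$u(\lambda x)\le v(x)+o(\oV(x))\qquad\text{and}\qquad v(\lambda x)\le u(x)+o(\oV(x)).$$
This relation is transitive and additive. We also note that
\begin{equation}\label{small}
\text{if }\cP\oV=O(\oV)\text{ and }\oG=o(\oV),\text{ then }\cP u=o(\oV)\text{ for every bounded }u=o(\oV),
\end{equation}
provided that $V\in\mathscr D$. Indeed, for each $\varepsilon>0$ and large $r$, we have $|\cP u(x)|\le\varepsilon\cP\oV(x)+\sup|u|\,\oG(x/r)$.

\begin{lemma}\label{step}
Let $V\in\mathscr D$, $\oG=o(\oV)$ and $\oH=O(\oV)$, and assume (\ref{left}). Let $Z\ge0$ be finite and independent of $(X,Y)$, and put $z(x)=\P(Z>x)$ and $z^*(x)=\P(Y(X+Z)>x)$. If one of $z^*$ and $\cP z$ is $O(\oV)$, then so is the other, and $z^*\approx\oH+\cP z$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. For every $r>0$,
$$\P(XY>\delta x,\ YZ>\delta x)\le\oG(\delta x/r)+\oH(\delta x)z(r).$$
So the left side is $o(\oV(x))$. Consequently
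$$z^*(x)\le(\oH+\cP z)((1-\delta)x)+o(\oV(x)).$$
Each of the events $\{XY>x\}$ and $\{YZ>(1+\delta)x,\ X\ge-r,\ Y\le\delta x/r\}$ implies $Y(X+Z)>x$, and their intersection has probability $o(\oV(x))$. Conditioning on $(Y,Z)$ in the second event gives
$$z^*(x)\ge\oH(x)+(1-\varepsilon_r)\cP z((1+\delta)x)-o(\oV(x)).$$
Since $\varepsilon_r\to0$, these two bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ruinconverse}]
We have $\oH\le\psi(\cdot,2)\le\psi(\cdot,n)=O(\oV)$. In setting (I), (\ref{getD}) gives $V\in\mathscr D$ and $\oH\asymp\oV$. In setting (II), choose $\lambda>1$ and $r$ with $p=\P(Y>\lambda,\ X\ge-r)>0$. Then $\psi(x,2)\ge p\oH(x/\lambda+r)$, so again $V\in\mathscr D$. In both settings $c>0$.

Put $\cP_0u(x)=\E s(Y)u(x/Y)$ in (I), and $\cP_0u=u$ in (II). By Lemma \ref{tilt}, $\oH\sim\cP_0\oV$. Lemma \ref{step} with $Z=M_1$ gives $\cP\oH=O(\oV)$, and hence $\cP\oV=O(\oV)$. By (\ref{small}) and the boundedness of $s$, both $\cP$ and $\cP_0$ preserve the class of bounded functions that are $o(\oV)$. They are positive and commute with dilations, so they also preserve $\approx$.

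By (\ref{recursion}) and Lemma \ref{step},
$$\psi(\cdot,k)\approx\cP_0\oV+\cP\psi(\cdot,k-1),\qquad1\le k\le n.$$
This includes $k=\infty$ when $n=\infty$, since $\psi(x,\infty)\to0$ makes $M_\infty$ finite. For finite $n$ we iterate. For $n=\infty$ we substitute $\psi(\cdot,\infty)\sim c\oV$ on both sides. The result is
$$c\oV\approx\mathcal K\oV,\qquad\text{where }\ \mathcal K=\sum_{i<n}\cP^i\cP_0\ \text{ if }n<\infty,\qquad\mathcal K=\cP_0+c\cP\ \text{ if }n=\infty.$$

In the variable $t=\log x$, the operator $\mathcal K$ is convolution with a finite measure $\nu$, and the last relation gives (\ref{shifted}). The distribution of $\log Y$ is absolutely continuous with respect to $\nu$, and $\onu(\log x)=\mathcal K\mathbf 1_{(0,1)}(x)=o(\oV(x))$. So (\ref{standing}) holds, and Proposition \ref{mercer} applies.

For finite $n$ we have $\varphi=aA_n$. For $n=\infty$ we have $\varphi(\beta)=a(\beta)+c\,\E Y^\beta$; since $a>0$, the differences $\varphi(\beta)-c$ and $a(\beta)A_\infty(\beta)-c$ have the same sign. This proves the assertions on $\alpha$, $c$ and $\mathscr A_{-\alpha}$, and cases (a) and (b).

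In case (c), $\onu(\log x)$ is comparable with a finite sum of tails $\P(Y_1\cdots Y_i>x)$. A product of independent positive variables with distributions in $\mathscr R_{-\kappa}$ again has its distribution in $\mathscr R_{-\kappa}$, by Embrechts and Goldie \cite{EG}. So Proposition \ref{mercer}(c) applies.
\end{proof}

The direct implication does not need regular variation. For the infinite horizon we use the comparison argument of Grey \cite{Grey}.

\begin{lemma}\label{direct}
Assume (\ref{left}), $F\in\mathscr C$ and $\oG=o(\oF)$. Suppose that $\oH\sim a\oF$ and $\cP\oF\sim m\oF$ with $a,m\in(0,\infty)$. Then $\psi(x,n)\sim a\sum_{0\le i<n}m^i\,\oF(x)$ for each finite $n$. If $m<1$, this holds uniformly for $1\le n\le\infty$.
\end{lemma}

\begin{proof}
If $z\sim b\oF$, then (\ref{small}), Lemma \ref{step} and $F\in\mathscr C$ give $z^*\sim(a+mb)\oF$. The claim for finite $n$ follows by induction.

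Let $m<1$ and $b>a/(1-m)$, and let $Z\ge0$ have tail $z=\min(1,b\oF)$. Then $z^*\le z$ on some $[x_0,\infty)$. Let $Z_0$ be $Z$ conditioned on $Z>x_0$. Let $Z_{k+1}$ be distributed as $Y(X+Z_k)^+$, with $Z_k$ independent of $(X,Y)$. For $x\ge x_0$,
$$\P(Z_1>x)\le z^*(x)/z(x_0)\le\P(Z_0>x),$$
while $\P(Z_0>x)=1$ for $x<x_0$. By monotonicity of (\ref{recursion}), the $Z_k$ decrease stochastically, and $M_j$ is stochastically smaller than $Z_j$. Hence, for every $k$,
$$\psi(x,\infty)\le\P(Z_k>x)\sim\Big(a\sum_{i<k}m^i+\frac{m^kb}{z(x_0)}\Big)\oF(x).$$
Let $k\to\infty$. The matching lower bound and the uniformity follow because $\psi(x,n)$ increases with $n$.
\end{proof}

\begin{thm}\label{ruiniff}
Let $(X,Y)$ be CD and satisfy (\ref{risky}) and (\ref{left}). Suppose that $\{\beta>0:\E Y^\beta<\infty\}=(0,\kappa)$ with $0<\kappa\le\infty$. If $\kappa<\infty$, assume also that $\oG=o(\oF)$. Then, for each $2\le n\le\infty$, the following are equivalent:

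(i) $\psi(x,n)/\oF(x)$ has a finite limit;

(ii) $F\in\mathscr R_{-\alpha}$ for some $\alpha\ge0$ with $A_n(\alpha)<\infty$.

\noindent In that case (\ref{ruin}) holds.
\end{thm}

\begin{proof}
Either statement implies $F\in\mathscr D$; for (i), use (\ref{getD}). So $\oF$ is eventually bounded below by a power of $x$, and $\oG=o(\oF)$ holds also when $\kappa=\infty$.

Under (i), Theorem \ref{ruinconverse} gives $A_n(\alpha)<\infty$. Hence $\alpha<\kappa$, and case (a) of that theorem applies. Under (ii) we again have $\alpha<\kappa$. Theorem 1.A and Lemma \ref{tilt} then verify the hypotheses of Lemma \ref{direct}, with $a=\E Y^\alpha s(Y)$ and $m=\E Y^\alpha$.
\end{proof}

At the critical moment, each of the two implications can fail.

\begin{thm}\label{ruincritical}
(i) Let $F\in\mathscr R_{-\alpha}$ with $\alpha>0$ satisfy (\ref{T}) for some $K$. Let $(X,Y)$ be CD and satisfy (\ref{left}), $\oG=o(\oF)$ and $\E Y^\alpha<\infty$. Then (\ref{ruin}) holds for each finite $n$. If $\E Y^\alpha<1$, it holds uniformly for $1\le n\le\infty$.

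(ii) Let $F\in\mathscr R_{-\alpha}$ with $\alpha>0$ violate (\ref{T}) for every $K$. Then there is $Y$ independent of $X$, with $\oG=o(\oF)$ and $\E Y^\alpha<1$, such that $\psi(\cdot,n)/\oF$ is unbounded for every $n$.

(iii) For every $\alpha>0$ and every $W$ as in Theorem \ref{counter}, there are independent $X\ge1$ and $Y$ satisfying (\ref{risky}), $\oG=o(\oF)$, $\alpha_F=\alpha$, $\E Y^\alpha<1$ and $\E Y^\alpha W(Y)<\infty$, such that (\ref{ruin}) holds uniformly for $1\le n\le\infty$ although $F$ is not regularly varying.
\end{thm}

\begin{proof}
For (i), apply Theorem \ref{test} to $(X,Y)$ and to an independent pair with the same marginals, and then use Lemma \ref{direct}. Part (ii) follows from Theorem \ref{test} and $\psi(\cdot,n)\ge\oH$. For (iii), raise the variable $Y_0$ of Example \ref{example} to the power $2/\alpha$. Apply Theorem \ref{counter} with $\beta=\alpha/2$ and $\eta=0.05$, and then Lemma \ref{direct}.
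\end{proof}

\begin{rem}
(i) When $L(e^t)$ is a multiple of a subexponential density, the infinite-horizon result \cite[Theorem 4.5]{MP} assumes a summability condition on $\sup_x\P(Y_1\cdots Y_i>x)/\oF(x)$. Theorem \ref{ruincritical}(i) needs no such condition.

(ii) The weight $s$ relaxes the moment condition in Theorem 1.C(i), but this gain does not extend to $n\ge2$. Take $F$ on $[0,\infty)$ and $G$ as in Theorem \ref{ruincritical}(ii), and let $s(y)$ be proportional to $1/(1+y)$ with $\E s(Y)=1$. Fix a large $x_0$. Given $Y=y$, let $X$ have distribution $s(y)F$ on $(x_0,\infty)$, with the remaining mass proportional to $F$ on $[0,x_0]$. This vector is CD with marginals $F$ and $G$, and $\E Y^{\alpha+1}s(Y)<\infty$, so (\ref{breiman}) holds. Yet $\psi(\cdot,2)\ge\cP\oH\asymp\cP\oF$, which is not $O(\oF)$. Thus the weighted moment condition alone, as used in case (i) of \cite[Theorems 3.1 and 3.2]{CW}, does not imply (\ref{ruin}).
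\end{rem}

\end{document}
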